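# Minimizing the Number of Tiles in Array Partitioning: Faster Algorithms and Tight Hardness for MAX Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of cutting the axes of an array so that every resulting tile has heft (for example, sum) at most $\delta$ and the number of tiles is as small as possible. For monotonic hefts on a two-dimensional array of $N$ cells, Muthukrishnan and Suel gave a $(4+\epsilon)$-approximation. It uses $O(p^2q\log N)$ heft queries to produce $p\times q$ tiles, where $p\ge q$. We obtain the same ratio deterministically with $O(T_0\log(2T_0)\log N)$ queries, where $T_0$ is the optimal number of tiles. When the heft is the sum, we also obtain a running time nearly linear in the number of nonzero entries.

We then prove that the ratio is best possible: achieving $4-\epsilon$ is NP-hard, even for sums over 0/1 arrays with $\delta=1$. In every fixed dimension $d\ge2$ the threshold is $d^d$. More generally, suppose the heft is the sum and axis $i$ may use $c_i$ times its budget of intervals, for constants $c_i\ge1$. If $\mu=\sum_i1/c_i$ is not an integer, then the best polynomial-time approximation factor for the largest tile sum is exactly $2^{\lfloor\mu\rfloor}$, unless P = NP.

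## 1 Introduction

A simple way to distribute a multi-dimensional data set is to divide each axis into intervals and use the products of these intervals, called *tiles*, as units of storage or work. A tile usually has a fixed capacity, and each tile has a price. The task is then to respect the capacity with as few tiles as possible. Two examples illustrate the issues that concern us.

**Example 1 (Distributing a Matrix):** *A matrix is to be stored on a mesh of processors, each of which can hold $\delta$ nonzero entries. The number of processors is the product of the numbers of row and column intervals. Minimizing this product is different from minimizing the number of cuts. For the $n\times n$ identity matrix and $\delta=1$, the minimum number of cuts is $n-1$. If these cuts are all horizontal, we use $n$ processors. If half of them are vertical, we use about $n^2/4$.*

**Example 2 (Indexing Sparse Data):** *In a grid index, the records in each tile must fit into one bucket. There may be far more tiles than records. If records fill the first row and first column of an $n\times n$ array and $\delta=1$, then $2n-1$ records force $n^2$ tiles. We would like to find the cuts without visiting every tile.*

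**Discussion of the Known Bounds:** The main theorem of Muthukrishnan and Suel [14, Theorem 1] approximates the number of tiles within $4+\epsilon$. For a $p\times q$ output with $p\ge q$, its algorithm may scan all the tiles $\Theta(p\log N)$ times. Inapproximability of the number of tiles, and stronger lower bounds in higher dimensions, are posed as open problems in [14]. We reduce the work to that of polylogarithmically many scans, and we show that the constant 4 cannot be lowered in polynomial time unless P = NP.

## 2 Problem Definition

Throughout, the dimension $d\ge2$ and the accuracy parameters are constants, and the $O$-notation may depend on them.

**Tiles and Partitionings:** The input is an $n_1\times\dots\times n_d$ array $A$ with $N=\prod_i n_i\ge2$ nonnegative entries. A *position* on axis $i$ is an integer $1\le x<n_i$, representing the boundary between indices $x$ and $x+1$. The *interior* of an interval $[l,r]$ of indices consists of the positions $l,\dots,r-1$. A *box* is a product of $d$ intervals, its *sides*.

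A $p_1\times\dots\times p_d$ *partitioning* selects at most $p_i-1$ positions on axis $i$, called *dividers*. Its *tiles* are the products of the resulting intervals. A divider on axis $i$ *cuts* a box if it lies in the interior of the $i$-th side.

**Metrics:** A *heft function* $h$ assigns a number to each box. It is *monotonic* if $R\subseteq R'$ implies $h(R)\le h(R')$. We study MAX metrics, where the *value* of a partitioning is the largest heft of a tile. As in [14], MAX-SUM-ID is the metric whose heft is the sum of the entries in the box.

**Tile Heft Queries:** The algorithms access $A$ by asking for the heft of a box, at cost $t_Q$. They output the list of dividers. Arithmetic operations have unit cost. (The weights that we maintain are rationals of polynomial length, so the algorithms are also polynomial in the bit model.)

**Problem Statement:** We consider two problems.

(1) *Given $\delta$, find a partitioning of value at most $\delta$ with the fewest tiles.* We assume that some such partitioning exists, and write $T_0$ for the optimum.

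(2) *Given $p_1,\dots,p_d$, approximate the least value of a $p_1\times\dots\times p_d$ partitioning, using at most $c_ip_i$ intervals on axis $i$.* Here $c_1,\dots,c_d\ge1$ are constants.

## 3 Contributions of this Paper

(1) **Algorithms for monotonic hefts:** We approximate $T_0$ within $d^d+\epsilon$ using $O(T_0\log^{d-1}(2T_0)\log N)$ heft queries. The time for all other work is at most $O(\log N)$ times this bound (Theorem 1). For $d=2$, the factor $p\ge\sqrt{pq}$ in the query bound of [14] is replaced by a logarithm. Any deterministic constant-factor algorithm for general monotonic hefts needs $\Omega(T_0)$ queries in the worst case.

(2) **Algorithms for sparse arrays:** For MAX-SUM-ID with $t$ nonzero entries given as a list, we obtain the same ratio in time $t\cdot(\log N)^{O(1)}$, however large $T_0$ is (Theorem 2).

(3) **Tight hardness for the number of tiles:** Approximating $T_0$ within $d^d-\epsilon$ is NP-hard, even for MAX-SUM-ID on 0/1 arrays with $\delta=1$ (Corollary 3.1).

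(4) **Trade-off between cuts and value:** For MAX-SUM-ID with integer entries, the optimal factor in Problem (2) is $2^{\lfloor\mu\rfloor}$ whenever $\mu=\sum_i1/c_i$ is not an integer, unless P = NP (Corollary 3.2). In two dimensions, allowing $1.99$ times as many intervals on both axes thus gives no better worst-case guarantee than allowing $1.01$ times as many.

## 4 Related Work

**Applications:** These partitionings are used for load balancing [15] and in grid files [16]; further applications are described in [14]. For 0/1 arrays with $\delta=1$, a feasible partitioning separates a point set by axis-parallel hyperplanes. Călinescu et al. [6] gave a $d$-approximation for the number of separating hyperplanes and proved APX-hardness.

**NP-Hardness:** With no extra dividers allowed, the MAX-SUM-ID value is NP-hard to approximate within less than 2 [12]. The same result is attributed in [14] to Charikar, Chekuri, Feder, and Motwani.

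The lower bound closest to ours is due to Elbassioni, Gajjala, and Ray [8]. Using the recent Unique Games theorem, they show that stabbing a given family of cubes with the fewest axis-parallel hyperplanes is NP-hard to approximate within $d-\epsilon$. This concerns the sum of the numbers of cuts and does not give the threshold for their product. For instance, $p\times3p$ and $2p\times2p$ partitionings have equally many dividers but different numbers of tiles. Also, their boxes are given freely, whereas ours must be the boxes of large sum in an array.

**Algorithmic Results:** Khanna, Muthukrishnan, and Skiena [13] obtained the ratio $O(\log^2N)$ for the number of tiles in two dimensions. The algorithm of [14] loses a factor $2+\epsilon$ per axis and takes time $O((n_1+n_2+pq\,t_Q)\,p\log N)$. In dimension $d$ it loses $d+\epsilon$ per axis. The LP rounding of Gaur, Ibaraki, and Krishnamurti [11], applied with a budget for each axis, removes the $\epsilon$ at the cost of solving a linear program with a constraint for each box of excessive heft. We know of no earlier algorithm that achieves these ratios in nearly linear time.

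**Techniques:** Like [14], we use iterative reweighting [5, 7]. Grouping the updates into phases is an idea of Fleischer [9] and, for geometric hitting sets, of Agarwal and Pan [2]. Unequal multipliers appear in Garg and Könemann [10], and weights are stored implicitly in trees in, for example, [1]. We adapt these ideas so that a partitioning can be repaired locally during a phase, even if the budgets of the axes are very unequal.

Our reduction starts from ordinary Label Cover and does not use the Unique Games theorem. Its first step adapts OpenAI's factor-two hardness proof for Vertex Cover [17]. The placement of constraints on pairs of slots, the norm defined by compatible labels, and the plan of decoding short lists from a Lipschitz function of large variance all come from that paper. We need a version with a cyclic symmetry, and we prove its variance bound in full, using martingale differences and a theorem of Austin [4]. The second step lays arcs consecutively around a circle, as in the coupling of [8].

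## 5 Approximation Algorithms

### 5.1 Preliminaries

The algorithm works with a family of *heavy* boxes in which every box containing a heavy box is heavy. Let $\nu$ be the largest number of pairwise disjoint heavy boxes.

**Definition 5.1** *A partitioning is a $k$-fold reference if every heavy box is cut by at least $k$ of its dividers.*

If heavy means that a monotonic heft exceeds $\delta$, then every partitioning of value at most $\delta$ is a 1-fold reference. For MAX-SUM-ID, we may instead call a box heavy if its sum exceeds $2^{k-1}\delta$. Every partitioning of value at most $\delta$ is then a $k$-fold reference, since $k-1$ dividers cut a box into at most $2^{k-1}$ pieces. This observation is used for $k=2,3$ in [14, Theorem 2].

Each position carries a positive weight. The weight of an interval is the total weight of its interior, and $W_i$ is the total weight of axis $i$.

An interval of weight at most $j\tau$ can be *divided greedily* into at most $j$ intervals of weight at most $\tau$. To do so, scan its interior and place a divider as soon as the weight accumulated since the previous divider exceeds $\tau$. Each divider uses up more than $\tau$ weight, so fewer than $j$ are placed.

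### 5.2 Approximating the Number of Tiles

**The Algorithm:** Fix a rational $0<\eta\le1/4$. The algorithm receives positive integer budgets $P_1,\dots,P_d$. Put
$$P=\max_iP_i,\qquad T=\prod_iP_i,\qquad \eta_i=\eta P_i/P,\qquad L=\lfloor\eta P\rfloor+1.$$
In each phase, a small part of the budget is held back for repairs.

**Algorithm *MAX-Phased*.**

1. Give every position weight 1.
2. Perform up to $\lfloor\eta^{-3}\ln N\rfloor+1$ phases of the following form.
   - **(a)** For each axis, let $P_i'=P_i-\lfloor\eta P_i\rfloor$ and fix $\tau_i=W_i/P_i'$ for this phase. Divide the axis afresh into at most $P_i'$ intervals of weight at most $\tau_i$, each with a counter set to 0. Start with an empty stack, and push the whole array if it is heavy.
   - **(b)** While the stack is nonempty, let $R$ be its top box and take one of two steps.
     - *Split.* If a current divider cuts $R$, take the first axis on which this happens. Split $R$ at the median of the dividers cutting it on that axis. Replace $R$ by those of its two parts that are heavy.
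     - *Update.* Otherwise $R$ is a tile, and it stays on the stack. For each $i$, multiply the weights in the interior of its $i$-th side by $1+\eta_i$ and increment the counter of that side. If this is the $L$-th update of the phase, abandon the phase. If not, then for each $i$ whose counter is now at least $P/P_i$, divide that side greedily into intervals of weight at most $\tau_i$, with counters set to 0.
   - **(c)** If the stack has become empty, return the current partitioning.
3. Report failure.

**Analysis of the Algorithm.** We show that a returned partitioning is valid, that the algorithm succeeds when a suitable reference exists, and that each phase is fast.

**Lemma 5.1** *Just before an update, the $i$-th side of the updated tile has weight at most $e^\eta\tau_i$. Axis $i$ never has more than $P_i$ intervals, and a returned partitioning has no heavy tile.*

**Proof:** An interval with counter $c$ has weight at most $(1+\eta_i)^c\tau_i$. Before an update we have $c<P/P_i$, which gives the first claim. After the update the weight is at most $e^{2\eta}\tau_i\le2\tau_i$, so a division adds at most one divider.

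Each division on axis $i$ accounts for at least $P/P_i$ of the first $L-1\le\eta P$ updates, and no update is counted twice on the same axis. Hence at most $\lfloor\eta P_i\rfloor$ dividers are added in a phase.

The boxes on the stack, together with the non-heavy boxes discarded during the phase, partition the array. Each is a union of current tiles, because dividers are only added within a phase. When the stack is empty, every tile therefore lies in a non-heavy box and is not heavy. ■

**Lemma 5.2** *The algorithm does not fail if there is a $p_1\times\dots\times p_d$ partitioning that is a $k$-fold reference and satisfies*
$$\sum_{i=1}^d\frac{p_i-1}{P_i}\le(1-\eta)^4k.\tag{1}$$

**Proof:** Weights never decrease, so $\tau_i\le W_i/((1-\eta)P_i)$ at all times. By Lemma 5.1 and $e^\eta\le1/(1-\eta)$, an update increases $W_i$ by at most
$$\eta_ie^\eta\tau_i\le\frac{\eta}{(1-\eta)^2P}\,W_i.$$
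Suppose that $U$ updates have been made in total, and that a position on axis $i$ has been multiplied $z$ times. Its weight is at most $W_i$, which was initially less than $N$. Thus
$$z\ln(1+\eta_i)\le\ln N+\frac{\eta U}{(1-\eta)^2P}.$$
Since $\ln(1+\eta_i)\ge(1-\eta)\eta P_i/P$, this gives
$$z\le\frac{U+\eta^{-1}P\ln N}{(1-\eta)^3P_i}.$$
Every update is applied to a heavy tile, so it multiplies at least $k$ dividers of the reference. Summing over these dividers and using (1), we get
$$kU\le(1-\eta)\,k\,(U+\eta^{-1}P\ln N).$$
Hence $U\le\eta^{-2}P\ln N$. An abandoned phase contains more than $\eta P$ updates, so at most $\lfloor\eta^{-3}\ln N\rfloor$ phases are abandoned. ■

**Lemma 5.3** *Whether or not it succeeds, the algorithm makes $O(S)$ heft queries and takes time $O(S(t_Q+\log N))$, where*
$$S=\min\{T,\ (\nu+P)\log N\}\cdot\log N.$$

**Proof:** A phase contains at most $L\le P$ updates. Its splits form a binary tree whose leaves are disjoint unions of tiles of the last partitioning of the phase. So there are fewer than $T$ splits.

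For the second bound, call a split a *dead end* if neither part is heavy. The boxes split at dead ends are heavy and pairwise disjoint, so a phase has at most $\nu$ dead ends. Consider consecutive steps with no update and no dead end. Each works on a part produced by the preceding step, and the dividers do not change. Each step at least halves the number of dividers cutting the box along one axis, so the sequence has length $O(\log N)$. A phase therefore has $O((\nu+P)\log N)$ steps.

Store the dividers and counters of each axis in a balanced search tree with subtree sizes. Store its weights in a segment tree with subtree sums and lazy multipliers, creating nodes only when they are first visited. Finding a median divider, multiplying an interval, and finding the next greedy divider then take $O(\log N)$ time each. Thus Step (2a) takes $O(P\log N)$ time, and each step of (2b) takes at most two queries and $O(\log N)$ further time. There are $O(\log N)$ phases. ■

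**Theorem 1** *Fix $d\ge2$ and $\epsilon>0$, and let the heft be monotonic. The following can be computed deterministically with $O(S)$ heft queries in time $O(S(t_Q+\log N))$.*

*(a) Given $\delta$ and $p_1,\dots,p_d$ such that some $p_1\times\dots\times p_d$ partitioning has value at most $\delta$: a partitioning of value at most $\delta$ with at most $(d+\epsilon)p_i$ intervals on axis $i$. Here $S=p_1\cdots p_d\log N$.*

*(b) Given only a feasible $\delta$: a partitioning of value at most $\delta$ with at most $(d^d+\epsilon)T_0$ tiles. Here $S=T_0\log^{d-1}(2T_0)\log N$.*

**Proof:** Call a box heavy if its heft exceeds $\delta$, and take $k=1$. Note that $\lfloor cp\rfloor\ge c(p-1)$ whenever $c\ge1$.

For (a), take $P_i=\lfloor(d+\epsilon)p_i\rfloor$ and choose $\eta$ with $(1-\eta)^4\ge d/(d+\epsilon)$. Then (1) holds, and the three lemmas apply.

For (b), let $c=d/(1-\eta)^4$, where $\eta$ is so small that $((1+\eta)c)^d\le d^d+\epsilon$. Try the budgets $P_i=\lfloor(1+\eta)^{j_i}\rfloor$ for all nonnegative integer vectors $(j_1,\dots,j_d)$, in order of increasing level $j=\sum_ij_i$. Stop at the first success.

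Suppose an optimal partitioning has exactly $p_i$ intervals on axis $i$. Let $j_i^*$ be the least integer with $(1+\eta)^{j_i^*}\ge cp_i$. These budgets satisfy (1), so the search stops at a level at most $j^*=\sum_ij_i^*$. The number of tiles returned is at most
$$(1+\eta)^{j^*}\le((1+\eta)c)^dT_0\le(d^d+\epsilon)T_0.$$
Level $j$ contains at most $(j+1)^{d-1}$ vectors, each with $T\le(1+\eta)^j$. Summing the bound of Lemma 5.3 over $j\le j^*$ gives the stated cost. ■

### 5.3 A Lower Bound on the Number of Queries

For general monotonic hefts, Theorem 1(b) is optimal up to logarithmic factors.

**Lemma 5.4** *Fix $C\ge1$. A deterministic $C$-approximation algorithm for Problem (1) that works for all monotonic hefts, and accesses them only through queries, needs at least $T_0/2$ queries on some instances with arbitrarily large $T_0$.*

**Proof:** Choose an integer $a$ with $a^d\ge2C$, and let every axis have $pa$ indices. Give a box heft 1 if it has a side longer than $a$, and heft 0 otherwise. For $\delta=0$ we have $T_0=p^d$.

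Suppose fewer than $p^d/2$ queries are made. The queried boxes of heft 0 cover fewer than $N/2$ cells, and the output has at most $Cp^d\le N/2$ tiles. So some output tile $R$ with at least two cells contains an uncovered cell. Raise the heft of every box containing $R$ to 1. The new heft is monotonic and agrees with all the answers given, and the instance remains feasible. The algorithm returns the same partitioning, which is now invalid. ■

### 5.4 MAX-SUM-ID and Sparse Data

**Theorem 2** *Fix $d\ge2$. Consider MAX-SUM-ID on an array given by a list of its $t\ge1$ nonzero entries. Each of the following can be computed deterministically in time $t\cdot(\log N)^{O(1)}$.*

*(a) For fixed $\epsilon>0$ and a feasible $\delta$: a partitioning of value at most $\delta$ with at most $(d^d+\epsilon)T_0$ tiles.*

*(b) For a fixed integer $k$ and constants $c_i\ge1$ with $\sum_i1/c_i<k$, given $\delta$ and $p_1,\dots,p_d$ such that some $p_1\times\dots\times p_d$ partitioning has value at most $\delta$: a partitioning of value at most $2^{k-1}\delta$ with at most $c_ip_i$ intervals on axis $i$.*

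**Proof:** A range tree answers sum queries in polylogarithmic time after nearly linear preprocessing. Every heavy box contains a nonzero entry, so $\nu\le t$. By Lemma 5.3, a run with $P=O(t)$ takes time $t\cdot(\log N)^{O(1)}$.

An interval whose slab contains only zeros can be merged with a neighbor without increasing the value. So we may assume $p_i\le t$ in both parts. For (a), restrict the search of Theorem 1(b) to vectors with $(1+\eta)^{j_i}\le(1+\eta)ct$ for all $i$. There are $O(\log^dN)$ of them. For (b), call a box heavy if its sum exceeds $2^{k-1}\delta$, take $P_i=\lfloor c_ip_i\rfloor$, and choose $\eta$ with $\sum_i1/c_i\le(1-\eta)^4k$. ■

For integer entries, the optimal value $\delta_0$ need not be known in part (b). The algorithm succeeds for every $\delta\ge\delta_0$, so binary search over the integers ends at a successful $\delta\le\delta_0$. This costs an additional factor logarithmic in the total sum of the array.

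## 6 NP-Hardness Results

In this section the metric is MAX-SUM-ID, and arrays are written out in full.

**Theorem 3** *Fix integers $d\ge2$ and $1\le k\le d$, and fix $0<\epsilon<1$. Given a $d$-dimensional array of nonnegative integers and positive integers $p$ and $\delta$, it is NP-hard to distinguish the following cases.*

*YES: Some $p\times\dots\times p$ partitioning has value at most $\delta$.*

*NO: Every $P_1\times\dots\times P_d$ partitioning with*
$$\sum_{i=1}^d\min\Big\{1,\frac{(1-\epsilon)p}{P_i}\Big\}\ge k\tag{2}$$
*has value at least $2^k\delta$.*

*For $k=1$, this holds even for 0/1 arrays with $\delta=1$.*

A single NO instance rules out all shapes satisfying (2), however unbalanced. This is what allows us to bound the product of the $P_i$.

**Corollary 3.1** *For fixed $d\ge2$ and $\epsilon>0$, it is NP-hard to approximate the minimum number of tiles within $d^d-\epsilon$, or the minimum number of dividers within $d-\epsilon$, even for 0/1 arrays with $\delta=1$.*

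**Proof:** Apply Theorem 3 with $k=1$ and a small $\epsilon'\le1/2$. Condition (2) is then equivalent to $\sum_i1/P_i\ge1/((1-\epsilon')p)$. By the inequalities between the harmonic, geometric, and arithmetic means, it holds if
$$\prod_iP_i\le((1-\epsilon')dp)^d\qquad\text{or}\qquad\sum_iP_i\le(1-\epsilon')d^2p.$$
In the NO case, a feasible partitioning thus has more than $(1-\epsilon')^dd^dp^d$ tiles. It also has more than $(1-\epsilon')d^2p-d\ge(1-\epsilon')d^2(p-1)$ dividers. In the YES case, $p^d$ tiles and $d(p-1)$ dividers suffice. ■

**Corollary 3.2** *Fix $d\ge2$ and $c_1,\dots,c_d\ge1$ such that $\mu=\sum_i1/c_i$ is not an integer. For integer arrays, Problem (2) can be approximated within $2^{\lfloor\mu\rfloor}$ in polynomial time, and within no smaller factor unless P = NP.*

**Proof:** For the algorithm, use Theorem 2(b) with $k=\lfloor\mu\rfloor+1$ and binary search. If $\mu>1$, apply Theorem 3 with $k=\lfloor\mu\rfloor$ and with $\epsilon$ so small that $(1-\epsilon)\mu\ge k$. Then $P_i\le c_ip$ for all $i$ implies (2). If $\mu<1$, an array with one nonzero entry shows that no factor below 1 is possible. ■

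We prove Theorem 3 in three steps. We first reduce Label Cover to a labeling problem with a cyclic symmetry, then reduce that problem to cutting a family of boxes, and finally encode the boxes in an array. We use two known results.

**Fact 6.1 (Label Cover [3, 18])** *For every $\gamma>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a bipartite multigraph with a nonempty edge set $E$ and a relation $R_e\subseteq\Sigma^2$ for each edge, distinguish the case where some labeling of the vertices satisfies every edge from the case where every labeling satisfies at most a $\gamma$ fraction of the edges.*

Let $\mathbb T\subset\mathbb C$ be the unit circle with the uniform measure.

**Fact 6.2 (Austin [4, Theorem 1.1])** *For every $\xi>0$ there is an integer $K$ with the following property. Let $\Lambda$ be any finite set, and let $g:\mathbb T^\Lambda\to\mathbb R$ satisfy $|g(s)-g(s')|\le\max_a|s(a)-s'(a)|$ for all $s,s'$. Then there is a set $S\subseteq\Lambda$ with $|S|\le K$ and $\|g-\mathbb E_Sg\|_2\le\xi$, where $\mathbb E_S$ averages over the coordinates outside $S$.*

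The theorem is stated in [4] for the $L^1$ norm. The form above follows because $|g-\mathbb E_Sg|\le2$. It is essential that $K$ does not depend on $\Lambda$.

### 6.1 A Cyclic Labeling Problem

An instance of this problem consists of a finite set $V$, a free action $v\mapsto v+a$ of $\mathbb Z_M$ on $V$, and a reflexive symmetric relation on $V$ called *nearness*. Every orbit has exactly $M$ elements.

**Lemma 6.1** *For fixed $d$, $M\ge3$, and $0<\alpha<1$, it is NP-hard to distinguish the following cases.*

*YES: There are a union $V'$ of at least a $1-\alpha$ fraction of the orbits and a map $\theta:V'\to\mathbb Z_M$ such that $\theta(v+a)=\theta(v)+a$, and $\theta(u)-\theta(v)\in\{-1,0,1\}$ whenever $u,v\in V'$ are near.*

*NO: If $A_1,\dots,A_d\subseteq V$ and at least an $\alpha$ fraction of the orbits meet all the sets $A_i$, then there are pairwise near elements $u_1\in A_1,\dots,u_d\in A_d$.*

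**The Construction:** Set
$$\beta=\frac{\sqrt\alpha}3,\qquad\xi=\frac{\alpha\beta^2}{256\,dM^3},\qquad\ell=\lceil\xi^{-2}\rceil,$$
and take $K$ from Fact 6.2. Choose an integer $D>\ell$ so large that the following hold.

- We have $\rho:=\beta\sqrt D/M\ge4$.
- We have $\ell^2/(D-\ell+1)\le\xi^2$.
- A sum of $D$ independent uniform points of $\mathbb T$ has modulus less than $2\beta\sqrt D$ with probability at most $\alpha$.

The last condition can be met because, by the central limit theorem, the probability tends to $1-e^{-4\beta^2}<\alpha$. Now take a Label Cover instance with $\gamma=\xi/(\ell K)^2$.

There are $D$ *slots*. A *seed* $\omega$ assigns an edge $e_{jj'}\in E$ to each pair of slots $j<j'$. It gives each slot $j$ a *question* $Q_j$, a tuple of vertices indexed by the other slots: for $j<j'$, the vertices $Q_j(j')$ and $Q_{j'}(j)$ are the left and right endpoints of $e_{jj'}$. Let $\Lambda_j=\Sigma^{[D]\setminus\{j\}}$.

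A *key* is a triple $(j,Q,a)$, where $Q$ is a possible question for slot $j$ and $a\in\Lambda_j$. Two distinct keys *conflict* in either of the following cases.

- They have the same slot and the same question.
- They are $(j,Q,a)$ and $(j',Q',a')$ with $j<j'$, and some edge $e$ from $Q(j')$ to $Q'(j)$ has $(a(j'),a'(j))\notin R_e$.

For a complex vector $z$ indexed by the keys, define the norm
$$\|z\|_*=\max\Big\{\sum_{\kappa\in C}|z_\kappa|\ :\ C\text{ is a conflict-free set of keys}\Big\}.$$

A *point* is a pair $x=(\omega,s)$, where $\omega$ is a seed and $s=(s_1,\dots,s_D)$ with $s_j\in\mathbb T^{\Lambda_j}$. Its vector $Z(x)$ has entry $s_j(a)$ at each key $(j,Q_j,a)$ and is zero elsewhere. Replacing $s_j$ by $s_j'$ moves $Z(x)$ by at most $\max_a|s_j(a)-s_j'(a)|$ in this norm. A *random point* has all its edges and entries independent and uniform. For $a\in\mathbb Z_M$, the point $x+a$ is obtained by rotating every entry of $s$ through the angle $2\pi a/M$.

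Let $V$ be the set of points whose entries are all $(4DM)$-th roots of unity. Call $u,v\in V$ near if $\|Z(u)-Z(v)\|_*\le\rho$. Rounding each entry of a random point to the nearest such root gives a uniform element of $V$. The rounding moves $Z$ by at most 1, and almost surely commutes with the action of $\mathbb Z_M$.

Since $D$ and $\Sigma$ are fixed, $V$ has polynomial size. The vector $Z(u)-Z(v)$ has boundedly many nonzero entries, drawn from a fixed finite set. Nearness can therefore be read from a finite table once the conflicts among the corresponding keys are known.

**Lemma 6.2** *Suppose the Label Cover instance is a NO instance. Let $F$ be a real function that is 1-Lipschitz for $\|\cdot\|_*$, and let $f=F\circ Z$. Then $\mathbb E_\omega\operatorname{Var}_sf\le4\xi D$.*

**Proof:** Inner products and $L^2$ norms refer to a random point. Define
$$\Delta_jf=\mathbb E[f\mid\omega,s_1,\dots,s_j]-\mathbb E[f\mid\omega,s_1,\dots,s_{j-1}].$$
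The operators $\Delta_j$ are mutually orthogonal projections, and $\mathbb E_\omega\operatorname{Var}_sf=\sum_j\|\Delta_jf\|_2^2$. A random variable confined to an interval of length 2 has variance at most 1. As a function of $s_j$ alone, $\Delta_jf$ is 1-Lipschitz with mean zero, so $\|\Delta_jf\|_2\le1$.

*Step 1: Deleting a few slots.* For $Y\subseteq[D]$, define $f^Y$ like $f$, but with the entries of $Z$ in the slots of $Y$ set to zero. Then $|f-f^Y|\le|Y|$. If $|Y|=\ell-1$, orthogonality gives
$$\sum_{j\notin Y}\|\Delta_jf-\Delta_jf^Y\|_2^2\le\ell^2.$$
For an $\ell$-element set $J\subseteq[D]$ and $j\in J$, put $g_{J,j}=\Delta_jf^{J\setminus\{j\}}$. Choosing $J$ uniformly and then $j\in J$ uniformly, we obtain
$$\mathbb E_{J,j}\|\Delta_jf-g_{J,j}\|_2^2\le\frac{\ell^2}{D-\ell+1}\le\xi^2.\tag{3}$$

*Step 2: Choosing lists.* Fix $J$. With all other variables fixed, $g_{J,j}$ is a 1-Lipschitz function of $s_j$ with mean zero. Let $S_j\subseteq\Lambda_j$ be the first set, in a fixed order, that satisfies Fact 6.2 for this function. Let $G_{J,j}$ be obtained from $g_{J,j}$ by averaging over the entries of $s_j$ outside $S_j$. By (3),
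$$\mathbb E_{J,j}\|\Delta_jf-G_{J,j}\|_2\le2\xi.\tag{4}$$
The function $G_{J,j}$ depends only on $\omega,s_1,\dots,s_j$. As a function of $s_j$, it has mean zero and variance at most 1. Consequently,
$$\langle f,G_{J,j}\rangle=\langle\Delta_jf,G_{J,j}\rangle.\tag{5}$$

The *outer data* consist of the $s_{j'}$ with $j'\notin J$ and the edges assigned to pairs not contained in $J$. They determine $Q_{j'}$ for every $j'\notin J$. Given the outer data, $g_{J,j}$ depends only on $Q_j$ and $s_j$, because the other slots of $J$ have been deleted. Hence, given the outer data, the list $S_j$ depends only on $Q_j$.

*Step 3: The lists usually conflict.* Call the outcome *bad* if, for some $j<j'$ in $J$, there are $a\in S_j$ and $a'\in S_{j'}$ with $(a(j'),a'(j))\in R_{e_{jj'}}$.

Fix a pair $j<j'$ in $J$, the outer data, and all edges other than $e_{jj'}$. Then $S_j$ is a function of the left endpoint of $e_{jj'}$, and $S_{j'}$ is a function of the right endpoint. Each pair of ranks in $[K]^2$ defines a labeling of the Label Cover instance. A left vertex receives $a(j')$, where $a$ is the member of its list with the first rank. A right vertex receives $a'(j)$, where $a'$ is the member of its list with the second rank. Missing members are replaced by arbitrary labels.

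Each of these $K^2$ labelings satisfies the uniform edge $e_{jj'}$ with probability at most $\gamma$. So the outcome is bad with probability at most $\ell^2K^2\gamma=\xi$.

*Step 4: Bounding the correlation.* Fix $\omega$ and the $s_{j'}$ with $j'\notin J$. This fixes the lists. The functions $G_{J,j}$, $j\in J$, are now independent and depend only on the *listed* entries $s_j(a)$ with $a\in S_j$. Their sum $G$ has mean zero and variance at most $\ell$.

If the outcome is not bad, all the keys $(j,Q_j,a)$ with $j\in J$ and $a\in S_j$ conflict pairwise. Changing all listed entries simultaneously then changes $f$ by at most 2. Conditioning on the unlisted entries and applying Cauchy–Schwarz gives $\mathbb E[fG]\le\sqrt\ell$. If the outcome is bad, the same argument applied to one slot at a time gives $\mathbb E[fG]\le\ell$.

Averaging and using (5), we get
$$\mathbb E_{J,j}\langle\Delta_jf,G_{J,j}\rangle\le\ell^{-1/2}+\xi\le2\xi.$$
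Together with (4) and $\|\Delta_jf\|_2\le1$, this yields $\mathbb E_{J,j}\|\Delta_jf\|_2^2\le4\xi$. Since $j$ is uniform in $[D]$, the lemma follows. ■

**Proof of Lemma 6.1:** Suppose a labeling $\sigma$ satisfies all edges. The keys $(j,Q,\sigma\circ Q)$ form a conflict-free set. Hence the function $\varphi(\omega,s)=\sum_js_j(\sigma\circ Q_j)$ satisfies
$$|\varphi(x)-\varphi(y)|\le\|Z(x)-Z(y)\|_*.$$
Let $V'=\{v\in V:|\varphi(v)|\ge\beta\sqrt D\}$, which is a union of orbits. At a random point, $\varphi$ is a sum of $D$ independent uniform points of $\mathbb T$. Rounding changes it by at most $1\le\beta\sqrt D$. So the choice of $D$ gives $|V'|\ge(1-\alpha)|V|$.

Define $\theta(v)=\lfloor M\arg\varphi(v)/(2\pi)\rfloor\bmod M$. Then $\theta(v+a)=\theta(v)+a$. If $u,v\in V'$ are near, then $|\varphi(u)-\varphi(v)|\le|\varphi(u)|/M$. The angle between $\varphi(u)$ and $\varphi(v)$ is thus at most $\arcsin(1/M)<2\pi/M$. This proves the YES case.

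Now suppose the Label Cover instance is a NO instance, and let $A_1,\dots,A_d$ be as in the lemma. Define
$$f_i(x)=\max\Big\{0,\ \min_{u\in A_i}\|Z(x)-Z(u)\|_*-1\Big\}.$$
Given the seed, the random points $x$ and $x+a$ have the same distribution. Lemma 6.2 therefore implies $\mathbb E(f_i(x)-f_i(x+a))^2\le16\xi D$.

With probability at least $\alpha$, the orbit of the rounding of $x$ meets every $A_i$. On this event, for each $i$ there is an $a$ with $f_i(x+a)=0$, and hence
$$\sum_if_i(x)^2\le\sum_i\sum_{a\in\mathbb Z_M}(f_i(x)-f_i(x+a))^2.$$
It follows that some point $x$ has $\sum_if_i(x)^2\le16dM\xi D/\alpha=(\rho/4)^2$. Each $A_i$ then contains an element $u_i$ with $\|Z(x)-Z(u_i)\|_*\le\rho/4+1\le\rho/2$. These elements are pairwise near. ■

### 6.2 Cutting Boxes with a Budget on Each Axis

**Lemma 6.3** *Fix $d\ge2$, $1\le k\le d$, and $0<\epsilon<1$. Given an integer $b$ and a nonempty family $\mathcal B$ of boxes in $[n]^d$, each with more than one cell, it is NP-hard to distinguish the following cases, even with $n$ written in unary.*

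*YES: Some $b\times\dots\times b$ partitioning cuts every box of $\mathcal B$ along at least $k$ different axes.*

*NO: Whenever $\lambda_1,\dots,\lambda_d\in(0,1]$ satisfy $\sum_i\lambda_i\ge k$, every partitioning with at most $(1-\epsilon)b/\lambda_i$ dividers on each axis $i$ leaves some box of $\mathcal B$ uncut.*

**Proof:** Let $r=\lceil4/\epsilon\rceil$ and $M=\lceil6d/\epsilon\rceil$. Apply Lemma 6.1 with
$$\alpha=\min\Big\{\frac1{2rM},\ \frac1{dM(M+1)^d}\Big\}.$$
Let $B$ be the number of orbits, and set $n=BrM+1$ and $b=(r+1)B$. On every axis, give each orbit a *block* of $rM$ consecutive positions. Choose an element $v$ of the orbit and name these positions $v,v+1,v+2,\dots$, so that the names run through the orbit $r$ times.

For $u\in V$, an integer $o$, and $1\le m\le M$, a *$(u,o,m)$-side* is an interval whose interior consists of $m+2$ consecutive positions of one block, named $u+o-1,\dots,u+o+m$. A $(u,o,0)$-side is the interval $[1,1]$.

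For a vector $m\in\{0,\dots,M\}^d$, put $o_i=m_1+\dots+m_{i-1}$. A box belongs to $\mathcal B$ if there are such a vector $m$ and elements $u_1,\dots,u_d\in V$ satisfying three conditions.

- The $i$-th side of the box is a $(u_i,o_i,m_i)$-side, for every $i$.
- We have $\sum_im_i\ge kM$.
- The elements $u_i$ with $0<m_i<M$ are pairwise near.

This family can be listed in polynomial time. It is nonempty, since we may take all $m_i=M$.

*The YES case.* On each axis, place a divider at every position whose name $v$ has $v\notin V'$ or $\theta(v)=0$. There are at most $rB+\alpha BrM<b$ such positions.

Consider a box of $\mathcal B$. If some index $i_0$ has $0<m_{i_0}<M$ and $u_{i_0}\in V'$, choose $z\in\{0,\dots,M-1\}$ congruent to $-\theta(u_{i_0})$. Otherwise let $z=0$. The ranges $[o_i,o_i+m_i)$ cover $[0,kM)$, and each has length at most $M$. So the integers $z,z+M,\dots,z+(k-1)M$ lie in $k$ different ranges.

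Suppose one of these integers, $z'$, lies in the $i$-th range. If $u_i\notin V'$ or $m_i=M$, the interior of the $i$-th side contains a divider. Otherwise
$$\theta(u_i+z')=\theta(u_i)-\theta(u_{i_0})\in\{-1,0,1\}.$$
The interior of the side contains positions named $u_i+z'-1$, $u_i+z'$, and $u_i+z'+1$, and one of them is a divider. Thus the box is cut along $k$ axes.

*The NO case.* Consider a partitioning within the stated budgets. For an orbit $O$, let $g_i(O)$ be the length of the longest run of non-divider positions in its block on axis $i$. If this block contains $y$ dividers, then $g_i(O)\ge rM/(y+1)-1$. The average of $y+1$ over the orbits is at most
$$\frac{(1-\epsilon)(r+1)}{\lambda_i}+1\le\frac{(1-\epsilon)r+2}{\lambda_i}\le\frac{(1-\epsilon/2)r}{\lambda_i}.$$
By convexity, $\mathbb E_Og_i(O)\ge(1+\epsilon/2)\lambda_iM-1$.

Let $X$ be the set of axes $i$ on which some orbit has $g_i(O)\ge M+2$. For $i\in X$, set $m_i(O)=M$ for every $O$. For $i\notin X$, set $m_i(O)=\max\{0,g_i(O)-2\}$, which is less than $M$.

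We claim that $\mathbb E_O\sum_im_i(O)\ge kM$. This is clear if $|X|\ge k$. Otherwise $\sum_{i\notin X}\lambda_i\ge k-|X|\ge1$, and so
$$\mathbb E_O\sum_im_i(O)\ge|X|M+(1+\epsilon/2)(k-|X|)M-3d\ge kM.$$
The sum is an integer between 0 and $dM$. Hence it is at least $kM$ for at least a $1/(dM)$ fraction of the orbits. By the pigeonhole principle, at least an $\alpha$ fraction of the orbits share a single vector $m=(m_1(O),\dots,m_d(O))$ with $\sum_im_i\ge kM$.

If $0<m_i<M$, let $A_i$ be the set of $u\in V$ for which axis $i$ has an uncut $(u,o_i,m_i)$-side. For the other axes, let $A_i=V$. Each orbit with vector $m$ meets all these sets. Lemma 6.1 therefore supplies uncut sides, with pairwise near $u_i$, on the axes with $0<m_i<M$. An axis with $m_i=M$ belongs to $X$, so it has an uncut $(u,o_i,M)$-side for some $u$. A side with $m_i=0$ is never cut. The product of these sides is an uncut box of $\mathcal B$. ■

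### 6.3 From Boxes to Array Sums

If we simply placed weight on the corners of all the boxes, different boxes would interfere with each other. Instead, we make many copies of each axis and put only one box in each product of copies.

**Proof of Theorem 3:** Take an instance of Lemma 6.3 with parameter $\epsilon/2$. Choose a prime $q>\max\{|\mathcal B|,4/\epsilon^2\}$ of polynomial size, and a surjection $z\mapsto R_z$ from $\mathbb F_q$ onto $\mathcal B$.

Each axis of the array consists of $q^4$ *segments* of $n$ indices, labeled by the vectors of $\mathbb F_q^4$. In the product of the segments $x_1,\dots,x_d$, take the copy of the box $R_{x_1\cdot x_2}$. For each of the $2^d$ ways of choosing the lower or upper end of every side, add 1 to the corresponding cell. Coinciding corners are counted with multiplicity, and all other entries are zero. Set $p=q^4b$ and $\delta=2^{d-k}$.

For $k=1$, we instead place a 1 only at the lowest and the highest corner, which are distinct cells, and set $\delta=1$. In both versions, each copy of a box carries total weight $2^k\delta$. The array has polynomial size.

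In the YES case, cut between all segments and repeat the partitioning of Lemma 6.3 inside each segment. This uses at most $p$ intervals per axis. Each tile lies in one product of segments. The box in that product is cut along $k$ axes, so the tile has sum at most $\delta$.

In the NO case, take a partitioning satisfying (2), and let $\lambda_i=\min\{1,(1-\epsilon)p/P_i\}$. Axis $i$ has at most $(1-\epsilon)q^4b/\lambda_i$ dividers. Call a segment of this axis *cheap* if its interior has at most $(1-\epsilon/2)b/\lambda_i$ dividers. By Markov's inequality, at least an $\epsilon/2$ fraction of the segments on each axis are cheap.

Fix one cheap segment on each of the axes $3,\dots,d$. For every pair of cheap segments on axes 1 and 2, Lemma 6.3 gives a box of $\mathcal B$ whose copy in the product of these $d$ segments is uncut. There are at least $\epsilon^2q^8/4$ such pairs and fewer than $q$ boxes, so one box $R_z$ serves more than $q^6$ pairs. For $i=1,2$, let $U_i$ be the set of segments of axis $i$ in which the $i$-th side of $R_z$ is uncut. Then $|U_1||U_2|>q^6$.

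It remains to find $x_1\in U_1$ and $x_2\in U_2$ with $x_1\cdot x_2=z$. We use the standard character-sum argument known as Lindsey's lemma. For a nontrivial additive character $\psi$ of $\mathbb F_q$, the matrix $(\psi(x\cdot y))_{x,y\in\mathbb F_q^4}$ has orthogonal rows of length $q^2$. The sum of its entries over $U_1\times U_2$ therefore has modulus at most $q^2\sqrt{|U_1||U_2|}$. Expanding the indicator of $x_1\cdot x_2=z$ in characters, we find that the number of solutions is at least
$$\frac{|U_1||U_2|}{q}-q^2\sqrt{|U_1||U_2|}>0.$$
For such a solution, the box placed in the corresponding product of segments is $R_z$, and it is uncut. The tile containing it has sum at least $2^k\delta$. ■

## 7 Concluding Remarks

For monotonic MAX metrics in fixed dimension $d\ge2$, the number of tiles can be approximated within $d^d+\epsilon$ using a number of heft queries nearly linear in the optimum. No constant below $d^d$ is achievable in polynomial time unless P = NP, even for sums over 0/1 arrays.

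Several questions remain. A polylogarithmic gap separates Theorem 1 from Lemma 5.4. Our algorithms need some slack in (1), and we do not know whether the exact ratio $d^d$ can be reached in nearly linear time. We have not tried to optimize the dependence on $\epsilon$.

The hard arrays are sparse, and most of their tiles are nearly empty. It would be interesting to know the best ratio when the optimal partitioning fills most tiles close to capacity. Finally, our results do not determine the trade-off between tiles and value for SUM metrics, where the hefts of the tiles are added.

## References

[1] P. K. Agarwal, S. Har-Peled, R. Raychaudhury, and S. Sintos. Fast approximation algorithms for piercing boxes by points. arXiv:2311.02050, 2023.

[2] P. K. Agarwal and J. Pan. Near-linear algorithms for geometric hitting sets and set covers. In *Proc. of the 30th Annual Symp. on Computational Geometry*, 2014.

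[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 501–555, 1998.

[4] T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel Journal of Mathematics*, 211, 2016. arXiv:1309.3315.

[5] H. Brönnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete and Computational Geometry*, 14, 463–479, 1995.

[6] G. Călinescu, A. Dumitrescu, H. Karloff, and P.-J. Wan. Separating points by axis-parallel lines. *Int. Journal of Computational Geometry and Applications*, 15(6), 575–590, 2005.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 488–499, 1995.

[8] K. Elbassioni, R. Gajjala, and S. Ray. Tight approximation thresholds for geometric stabbing. arXiv:2607.28062, 2026.

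[9] L. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM Journal on Discrete Mathematics*, 13(4), 505–520, 2000.

[10] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2), 630–652, 2007.

[11] D. R. Gaur, T. Ibaraki, and R. Krishnamurti. Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem. *Journal of Algorithms*, 43(1), 138–152, 2002.

[12] M. Grigni and F. Manne. On the complexity of the generalized block distribution. In *Proc. of the 3rd Int. Workshop on Parallel Algorithms for Irregularly Structured Problems*, LNCS 1117, pages 319–326, 1996.

[13] S. Khanna, S. Muthukrishnan, and S. Skiena. Efficient array partitioning. In *Proc. Int. Colloquium on Automata, Languages, and Programming*, pages 616–626, 1997.

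[14] S. Muthukrishnan and T. Suel. Approximation algorithms for array partitioning problems. *Journal of Algorithms*, 54(1), 85–104, 2005.

[15] D. M. Nicol. Rectilinear partitioning of irregular data parallel computations. *Journal of Parallel and Distributed Computing*, 23(2), 119–134, 1994.

[16] J. Nievergelt, H. Hinterberger, and K. C. Sevcik. The grid file: An adaptable, symmetric multikey file structure. *ACM Transactions on Database Systems*, 9(1), 38–71, 1984.

[17] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.

[18] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 763–803, 1998.
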